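# A RING COSTS ITS BOUNDARY: OPTIMAL FRAUD CONTROL IN MANY-ARMED BANDITS WITHOUT PURE COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Colluding arms in a many-armed bandit can be stopped as a group. Flag-and-propagate (Anonymous, 2026) does this with logarithmic fraud per ring, provided that no component of the interaction graph contains both honest and adversarial arms. One offending edge can make its fraud linear in the horizon $T$. We remove the assumption. On an arbitrary graph, and on top of an arbitrary learner, a scan-and-audit rule has expected fraud $O\big((k+\Phi)(\ln T+1/\gamma)\big)$ when the number of arms is polynomial in $T$. Here $k$ counts the rings, $\Phi$ counts their honest neighbors, and $\gamma$ is the tolerated number of blocked honest arms per adversary in a mixed component. The rule knows neither $k$ nor $\Phi$. We prove a matching lower bound, so this is the minimax rate. For pure rings we determine the leading constant, which answers the tightness question left open for flag-and-propagate. We also show that audits are necessary: without them, any rule with the same protection for honest arms pays linearly in ring size.

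## 1 INTRODUCTION

A marketplace with more sellers than it can try cannot afford to unmask fraudsters one at a time. Anonymous (2026) shows how an interaction graph helps. Their flag-and-propagate rule (FaP) keeps one CUSUM statistic per connected component and blocks the component when the statistic reaches $h$. Suppose honest arms fail with probability at most $\beta$, and defecting arms with probability at least $\rho$. Their Theorem 2 bounds the expected fraud of a ring by $(h+\ln(\rho/\beta))/\mathrm{kl}(\rho,\beta)$. With $h=\ln(s_HT/\delta)$, where $s_H$ is the size of the largest honest component, at most $\delta$ honest arms are blocked in expectation.

That theorem needs their Assumption A1: each component is entirely honest or entirely adversarial. On the real co-activity graphs they measure, 83–99% of fraud nodes lie in components that violate it.

Both guarantees can fail without A1. Attach one adversary to a large honest component, and its failures get the whole component blocked. Or attach it to one honest arm that never fails, and let the learner follow each adversarial pull with a sufficiently large constant number of honest pulls. The statistic returns to zero in every cycle, and fraud is linear in $T$.

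We determine what a ring costs when nothing is assumed about the graph.

**Each honest neighbor is worth another ring (Section 3).** An uncertain boundary lets failures hide among honest outcomes. It also makes blocking risky. These effects cost $\Omega(\ln T)$ and $\Omega(1/\gamma)$ per honest neighbor.

**It is worth no more than that (Section 4).** We monitor connected sets, with weights that decrease in the size of their boundary. After an alarm, a few audit pulls locate the boundary well enough to block the ring.

**Contributions.**

1. A rule with per-ring fraud and collateral bounds on every graph (Theorem 2), and a polynomial-time version (Corollary 2).
2. Lower bounds that match in every term up to constants, and to first order for pure rings (Theorem 1 and Corollary 1).
3. An exponential separation between rules that audit and rules that only block (Proposition 1).

## 2 SETUP

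**Arms and adversaries.** The $n\ge2$ arms are the vertices of a known graph $G$. An unknown set $A$ is adversarial. Pulls are numbered consecutively, and $t_s$ is an unknown switch index. A pull is *hostile* if its arm is in $A$ and its index is at least $t_s$. Other pulls are *benign*.

Given the past and the chosen arm, a hostile pull fails with probability at least $\rho$ and a benign pull with probability at most $\beta$. The values $0<\beta<\rho<1$ are known. *Fraud* is the number of failed hostile pulls. Conditioning on labels, qualities and the graph puts the model of Anonymous (2026) in this form.

**Rings and boundaries.** A *ring* is a connected component of the subgraph induced by $A$. For a set $S$, let $\partial S$ be the arms outside $S$ with a neighbor in $S$. There are $k$ rings, and $\Phi=\sum_R|\partial R|$. A ring is *pure* if $\partial R=\emptyset$.

Each component of $G$ is honest, a pure ring, or *mixed*. Let $M$ be the number of adversarial arms in mixed components. Assumption A1 says $\Phi=M=0$.

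**Guards.** An arbitrary *base learner* makes at most $T$ pulls of unblocked arms. A *guard* observes the pulls and their outcomes. After a base pull, or before the first, it may block arms permanently and make finitely many *audit* pulls. Failed hostile audits count as fraud. FaP is a guard that never audits. Charging audits to the horizon only truncates a run, so our upper bounds also hold under that accounting.

**Safety.** Let $\delta\in(0,1/4]$ and $\gamma\in(0,1]$. A guard is *$(\delta,\gamma)$-safe* if, for every instance and base learner:

- **(S1)** the expected number of honest components in which it ever audits or blocks is at most $\delta$;
- **(S2)** the expected number of honest arms it blocks is at most $\delta+\gamma M$.

Under A1, these are the protections FaP provides.

**Notation.** Write $\kappa=\mathrm{kl}(\rho,\beta)$ for the Bernoulli divergence and $\Lambda=\ln(nT/\delta)$. The *score* $\ell$ of a pull is $\ell_+=\ln(\rho/\beta)$ on a failure and $\ln\frac{1-\rho}{1-\beta}$ on a success. Constants $c$ depend only on $\rho$ and $\beta$ and may change from line to line.

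## 3 WHAT EVERY SAFE GUARD PAYS

**Theorem 1 (Rings and neighbors are both charged).** *Fix a $(\delta,\gamma)$-safe guard and $k\ge1$. In each case below, some base learner and some instance with $k$ rings, $t_s=1$ and constant failure rates have the stated properties.*

*(a) Let $s,J\ge1$ and $\lambda=\ln(sJ/\delta)$. Suppose $n\ge kJs$ and $T\ge kJ\lceil\lambda^2\rceil$. Every ring is pure of size $s$, and*
$$\mathbb E[\mathrm{Fraud}]\ge k(\rho\lambda/\kappa-c).$$

*(b) Let $\phi,d\ge1$. Suppose $n\ge k(1+\phi2^d)$ and $T\ge k\phi d$. Every ring has $\phi$ honest neighbors, and*
$$\mathbb E[\mathrm{Fraud}]\ge(1-\delta)\beta k\phi d.$$

*(c) Let $\phi\ge0$ and $\gamma\le1/16$. Suppose $n,T\ge k(1+\phi)/\gamma$. Every ring has $\phi$ honest neighbors, and*
$$\mathbb E[\mathrm{Fraud}]\ge\rho k(1+\phi)/(256\gamma).$$

*Proof sketch.* Part (a) is a change of measure. In (b), the learner always pulls an arm whose posterior probability of being adversarial is $\beta/\rho$. The outcomes then have exactly the law of an honest component. Part (c) hides honest leaves in an adversarial star. Appendix A gives the full proofs. □

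Part (a) uses only (S2), on instances that satisfy A1, so it applies to FaP. Fix $k$ and $\delta$, let $s$ be at most polynomial in $T$, and take $J=\lfloor T/(k\lceil\ln^2(sT/\delta)\rceil)\rfloor$. The lower bound becomes
$$(1-o(1))\,\frac{k\rho}{\kappa}\ln\frac{sT}{\delta}.\tag{1}$$
Lemma 1(a) below improves the upper bound for FaP by a factor $\rho$, after which it matches (1). So (1) is the first-order optimal fraud under A1.

Beyond A1, no choice of statistic can repair a rule that only blocks.

**Proposition 1 (Audits are necessary).** *Let $G$ be any connected graph on $s\ge16$ arms, and let $T\ge s/16$. Suppose all arms are adversarial and fail with probability $\rho$ from the start. For every $(\delta,\gamma)$-safe guard that never audits, some base learner has $\mathbb E[\mathrm{Fraud}]\ge\frac{5\rho}{16}\lfloor s/16\rfloor$.*

On the same instance, the rule of the next section pays $O(\ln(sT/\delta)+1/\gamma)$.

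## 4 SAFE PROPAGATION ON ANY GRAPH

### 4.1 Scan and audit

Scan-and-audit (SaA) has parameters
$$H=6T/\delta,\qquad m=\lceil14/\gamma\rceil,\qquad L=\lceil6\ln(nTm/\delta)\rceil .$$

**Tests.** A *test* at level $x\in[0,L]$ audits one arm until the sum of the test's scores is at least $x$ or at most $-L$. In the first case the arm is *flagged*, and in the second it is *cleared*. A *probe* is a test at level $\ln4$. A *trial* is a test at level $L$. A probe of a defector costs only constant fraud in expectation, yet almost never clears it.

**State.** SaA keeps a *fence* $F$ and a *convicted* set $P$, both initially empty. The components of $G-F$ are *pieces*. All random draws below are uniform and independent.

**Scanning.** Every nonempty connected set $S$ has a statistic $V_S$, initially zero. After a base pull of arm $i$ with score $\ell$, set
$$V_S\leftarrow\big(V_S+n^{-|\partial S|}\big)e^{\ell}\qquad\text{for all }S\ni i .$$
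If $\sum_{S\ni i}V_S\ge H$, raise an *alarm*, reset these statistics to zero, and take the following steps. To *resume* is to return control to the base learner.

1. **Screen.** If this is the first alarm in the component $C$ of $i$, test one random arm of $C$ at level $\ln|C|$ and probe $m$ random arms of $C$. If all are flagged, block $C$ and resume.
2. **Confirm.** If $i\in F$, resume. Otherwise give $i$ a trial. Resume if it is cleared, and add it to $P$ if it is flagged.
3. **Localize.** Let $U$ be the piece containing $i$. Probe random arms of $U$ until some arm $u$ is cleared or $3L$ probes have flagged. In the first case, run $\mathrm{Cut}(u)$ and repeat this step. In the second, fix $U$.
4. **Refine.** For $j=1,2,\dots$, let $Y_j$ be the union of the current pieces inside $U$ that meet $P$. Draw $u\in U$.
   - If $u\in Y_j$, probe it, and run $\mathrm{Cut}(u)$ if it is cleared.
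   - If $u\notin Y_j\cup F$, give it a trial, and add it to $P$ if it is flagged.

   Let $q_j$ count the cuts and additions in iterations $1,\dots,j$. Stop at the first $\tau$ with $\tau=m(1+q_\tau)$.
5. **Block.** Draw $I\in\{1,\dots,\tau\}$, block $Y_I$, and resume.

**Cutting.** $\mathrm{Cut}(u)$ takes a simple path $v_0,\dots,v_r=u$ inside the piece of $u$, with $v_0\in P$. It walks on the bisection tree of $[0,r]$, starting at the root. One step at node $[x,y]$ is as follows.

- If $y=x+1$, give $v_x$ a trial. If it is flagged, add $v_y$ to $F$ and stop. Otherwise move to the parent.
- If $y>x+1$, probe $v_x$, and move to the parent if it is cleared. Otherwise probe $v_z$, where $z=\lfloor(x+y)/2\rfloor$. Move to $[x,z]$ if $v_z$ is cleared and to $[z,y]$ if it is flagged.

If an arm of $P$ is ever cleared, or a cut is unfinished after $16L$ steps, SaA stops acting for the rest of the run. In particular, the walk never needs a parent of the root, and $P\cap F=\emptyset$ always holds.

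### 4.2 The price of a ring

Let $\mathcal R$ be the set of rings that receive at least one hostile pull.

**Theorem 2 (A ring costs its boundary).** *For every graph, adversarial set, switch index and base learner, SaA satisfies:*

*(a) $\mathbb E[\mathrm{Fraud}]\le B$, where*
$$B=\mathbb E\sum_{R\in\mathcal R}\left[\frac{\rho}{\kappa}\ln\frac{|R|T}{\delta}+\frac c\gamma+c\,|\partial R|\Big(\Lambda+\frac1\gamma\Big)\right]+c\,\delta\Big(\Lambda+\frac1\gamma\Big);$$

*(b) it is $(\delta,\gamma)$-safe;*

*(c) its expected number of audit pulls is at most $cB\ln\frac{nT}{\delta\gamma}$.*

Three facts drive the proof in Appendix B. A connected set is determined by its boundary and one member, so the scan weights through any arm have bounded sum. Every cut uses up one honest neighbor. Finally, blocking a random iterate keeps the costs $\Lambda$ and $1/\gamma$ from multiplying.

To compare with FaP, assume A1 and a known $s_H$, as its tuning does. Components larger than $s_H$ can then be blocked at the outset. With $\gamma=1$, Theorem 2 charges $(\rho/\kappa)\ln(s_HT/\delta)+c$ per ring, plus $c\delta\Lambda$ once. Running SaA with $\delta/\Lambda$ in place of $\delta$ makes that last term constant and adds $c\ln\Lambda$ per ring. So SaA also attains (1).

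**Corollary 1 (Minimax rate).** *Let $\sqrt T\le n\le T^{10}$, $\delta\ge T^{-10}$, $k\ge1$ and $(k+\Phi)/\gamma\le T^{1/4}$, with $T$ sufficiently large. Consider instances with at most $k$ rings and total boundary at most $\Phi$. The smallest worst-case expected fraud of a $(\delta,\gamma)$-safe guard is*
$$\Theta\big((k+\Phi)(\ln T+1/\gamma)\big).$$

### 4.3 Polynomial time

A graph may have exponentially many connected sets, but a path has $O(n^2)$. In each component, draw a uniform spanning tree and join its vertices into a path in depth-first preorder. Run SaA on these paths.

Let $\Psi$ be the sum of the effective resistances of the edges between $A$ and its complement. It is at most the number of such edges, and can be far smaller. For two equal cliques joined by a perfect matching, one of them adversarial, $\Psi<3$.

**Corollary 2 (Resistance bound).** *This version runs in expected polynomial time and is $(\delta,\gamma)$-safe. Theorem 2(a) holds for it with the total contribution of the impure rings replaced by $c\min\{\Psi,M\}(\Lambda+1/\gamma)$.*

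## 5 RELATED WORK

**Collusion and Sybil defenses.** The model, the fraud objective and the idea of charging per ring come from Anonymous (2026). SybilLimit (Yu et al., 2008) bounds the number of admitted identities per attack edge when the honest region mixes quickly. We use transaction outcomes and assume no mixing.

**Change detection.** Our tests are those of Wald (1945). Our scan is a mixture of Shiryaev–Roberts statistics (Shiryaev, 1963; Roberts, 1966), and Theorem 1(a) is an analogue of the bound of Lorden (1971). Arias-Castro et al. (2011) scan clusters offline. Zou et al. (2018) detect a connected event sequentially, observing every node at every step and raising one alarm. Here an outside learner picks the observations, and the guard must also decide whom to remove.

**Active learning on graphs.** Sampling at random and then bisecting paths is the method of Afshani et al. (2007) and Dasarathy et al. (2015). Their exact-recovery bounds depend on the relative size of the smallest label component. Dasarathy et al. handle noise by repetition, at an extra logarithmic factor.

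The closest recent work is Bressan et al. (2026). They recover a corrupted set to relative error $\epsilon$ with about $b/\epsilon$ label queries, up to polylogarithmic factors. Here $b$ is the adversary's budget, and the original graph must have enough vertex expansion. Our task differs because a ring must be found only once it is pulled. This lets us dispense with expansion and obtain tight logarithms from noisy outcomes.

**Borrowed techniques.** The walk in Cut adapts the backtracking search of Feige et al. (1994). Returning a random iterate is a standard online-to-batch conversion (Helmbold & Warmuth, 1995). Section 4.3 uses the path embedding of Herbster et al. (2008) and the random spanning trees of Cesa-Bianchi et al. (2013). The learner in Theorem 1(b) is a variant of the feedback scheme of Horstein (1963).

## 6 DISCUSSION AND LIMITATIONS

**What is tight.** The leading constant is exact for pure rings. The boundary terms are tight up to constants depending on $\rho$ and $\beta$, in the worst case over graphs and base learners. We do not claim optimality on each graph. When a ring's boundary is comparable to its size, our bound is no better than testing its members separately.

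**Assumptions that remain.** Like FaP, SaA needs $\beta$ and $\rho$. It needs defectors to keep failing at rate $\rho$, including under audit. The efficient version is governed by $\Psi$, which can be larger or smaller than $\Phi$.

**Scope.** We bound fraud, blocked honest arms and audits, but not the base learner's regret. We report no experiments and have not optimized constants.

## REFERENCES

P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour, and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. *COCOON*, 2007.

Anonymous. Coordination has a price: Social evidence and manufactured tails in many-armed bandits. Submitted to ICLR 2027, 2026.

E. Arias-Castro, E. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 2011.

M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

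N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

D. Helmbold and M. Warmuth. On weak learning. *JCSS*, 1995.

M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. *NeurIPS*, 2008.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 1966.

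A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*, 1963.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

H. Yu, P. Gibbons, M. Kaminsky, and F. Xiao. SybilLimit: A near-optimal social network defense against Sybil attacks. *IEEE S&P*, 2008.

S. Zou, V. Veeravalli, J. Li, and D. Towsley. Quickest detection of dynamic events in networks. arXiv:1807.06143, 2018.

## A PROOFS: THEOREM 1 AND PROPOSITION 1

Throughout, $t_s=1$, adversarial arms fail with probability exactly $\rho$, and spare arms are isolated and honest. A lower bound for a random instance implies the same bound for some fixed instance.

**Theorem 1(a).** Take $k$ groups of $J$ components, each of size $s$. In each group, one independent uniform component is adversarial. Honest arms fail with probability $\beta$. The learner visits every component and makes $r=\lceil\lambda^2\rceil$ pulls there, leaving early only if the component is entirely blocked.

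Fix one group and condition on the labels in the others. Let $\mathbb P_j$ be the law when its $j$th component is adversarial, and $\mathbb P_0$ the law when none is. Let $E_j$ be the event that component $j$ is entirely blocked, and let $N_j$ count all its pulls. Define $x$, $p$ and $q$ as the averages over $j$ of $\mathbb E_jN_j$, $\mathbb P_j(E_j)$ and $\mathbb P_0(E_j)$. We may assume $x<\infty$.

By (S2), $q\le\delta/(sJ)=e^{-\lambda}$. Outside $E_j$ we have $N_j\ge r$, so $p\ge1-x/r$. The chain rule gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\kappa\,\mathbb E_jN_j$. Data processing and joint convexity now give
$$\kappa x\ge\mathrm{kl}(p,q)\ge p\lambda-\ln2\ge\lambda-x/\lambda-\ln2 .$$
Hence $x\ge(\lambda-\ln2)/(\kappa+1/\lambda)\ge\lambda/\kappa-c$. The group's expected fraud is $\rho x$. Sum over groups. □

**Theorem 1(b).** Let $\Theta$ be uniform on $(0,1)$. Consider arms indexed by $x\in(0,1]$, where arm $x$ is adversarial if $x<\Theta$ and is otherwise honest and never fails.

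Define a strategy of $d$ pulls recursively. After outcome history $y$, pull a point $x(y)$ with
$$\Pr(\Theta>x(y)\mid y)=\beta/\rho .$$
Such a point exists because the posterior has a density. Given the history, each pull fails with probability exactly $\beta$. The strategy uses at most $2^d-1$ points over all histories. Add the point $1$ and join the points in increasing order to form a *leg*.

A *spider* is an adversarial center joined to the smallest point of each of $\phi$ legs. Take $k$ spiders, with independent thresholds on all legs. Each spider contains one ring, with exactly $\phi$ honest neighbors. The learner runs the strategy on every leg, and abandons a spider if an arm it needs is blocked.

Fix a spider. Compare with the instance in which this spider is honest and all its arms fail with probability $\beta$. Until the guard first audits or blocks there, the observations have the same law in both cases. By (S1), it ever does so with probability at most $\delta$.

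Each of the spider's $\phi d$ scheduled pulls therefore precedes any intervention there with probability at least $1-\delta$, and then fails with probability $\beta$. In the original instance every such failure is fraud. □

**Theorem 1(c).** Put $j=\lfloor1/(16\gamma)\rfloor\ge1/(32\gamma)$. The graph consists of $k$ stars with adversarial centers. Honest arms fail with probability $\beta$. The learner pulls each leaf once unless it is blocked.

For $\phi\ge1$, give each star $\phi$ groups of $4j$ leaves. In each group, one independent uniform leaf is honest. Then $M\le4jk\phi$, so (S2) allows at most $k\phi/2$ blocked honest leaves in expectation. If $p_g$ is the probability that the honest leaf of group $g$ is pulled, then $\sum_gp_g\ge k\phi/2$.

Until that leaf is pulled, the run can be coupled with one in which the whole group is adversarial. So the leaf is among the first $j$ distinct leaves pulled in its group with probability at most $1/4$. With probability at least $p_g-1/4$, at least $j$ adversarial leaves of the group are pulled. Expected fraud is thus at least
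$$\rho jk\phi/4\ge\rho k(1+\phi)/(256\gamma).$$

For $\phi=0$, give each star $4j$ adversarial leaves. If one fixed leaf were honest, then $M=4j$, and (S2) would force it to be pulled with probability at least $1/2$. The probability that a leaf is ever pulled does not depend on its own label. Expected fraud is therefore at least $2\rho jk\ge\rho k/(16\gamma)$. □

**Proposition 1.** Let $a=\lfloor s/16\rfloor$ and let $\sigma$ be a uniform ordering of the arms. The learner examines $\sigma(1),\dots,\sigma(a)$ and pulls each one that is unblocked. Let $E$ be the event that at least $s/2$ arms are blocked when $\sigma(a)$ is examined.

Without audits, the run has the same law if only $\sigma(1),\dots,\sigma(a)$ are adversarial. Apply (S2) to that instance for each $\sigma$ and average. This gives $\Pr(E)(s/2-a)\le\delta+\gamma a\le2a$, so $\Pr(E)\le2/7$.

At each examination, with probability at least $5/7$, fewer than $s/2$ arms are blocked. The next arm is uniform among the unexamined ones, so it is then unblocked with probability at least $(s/2-a)/s\ge7/16$. Expected fraud is at least $5\rho a/16$. □

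## B PROOFS: THEOREM 2 AND ITS COROLLARIES

All bounds on a test are conditional on the past at its start.

**Lemma 1 (Scores).**

*(a) Select hostile pulls predictably, so that before each selected pull the sum of the earlier selected scores is less than $x$, where $x\ge0$. Given the past at the first selected pull, the expected number of selected pulls is at most $(x+\ell_+)/\kappa$. The expected number of failures among them is at most $\rho(x+\ell_+)/\kappa$.*

*(b) A test at level $x$ flags its arm using only benign pulls with probability at most $e^{-x}$. A test that begins with a hostile pull clears its arm with probability at most $e^{-L}$.*

*(c) Every test has expected length at most $cL$. From its first hostile pull on, its conditional expected fraud is at most $cL$.*

*Proof.* (a) At failure probability $p$, the mean score divided by $p$ is increasing in $p$, and equals $\kappa/\rho$ at $p=\rho$. So the mean score of a hostile pull is at least $p\kappa/\rho\ge\kappa$. Over the selected pulls, $\sum(\ell-\kappa)$ and $\sum(\ell-\frac\kappa\rho\mathbf 1\{\text{failure}\})$ are therefore submartingales. The sum of scores never exceeds $x+\ell_+$. Apply optional stopping at bounded times, then monotone convergence.

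(b) Direct calculation gives $\mathbb E[e^\ell\mid\text{past}]\le1$ for benign pulls and $\mathbb E[e^{-\ell}\mid\text{past}]\le1$ for hostile ones. Apply Ville's inequality.

(c) A test consists of a benign stretch followed by a hostile stretch, either of which may be empty. Apply (a) with $x=2L$ to the second. The mirror argument handles the first, where the drift is at most $-\mathrm{kl}(\beta,\rho)$. □

Call an alarm *false* if its component has received no hostile base pull up to and including that pull.

**Lemma 2 (Alarms).** *The expected number of false alarms is at most $\delta/2$. The expected number of all alarms is at most $\delta/2$ plus the expected number of hostile base pulls.*

*Proof.* A connected set $S\ni i$ is the component of $i$ in $G-\partial S$. Hence
$$\sum_{S\ni i}n^{-|\partial S|}\le(1+1/n)^n\le e .$$
For a component $C$, let $Z_C=\sum_{S\subseteq C}V_S+H\cdot\#\{\text{alarms in }C\}$. At a base pull of $i\in C$, put $X=\sum_{S\ni i}(V_S+n^{-|\partial S|})$. Including any reset, $Z_C$ increases by at most
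$$e+\min\{Xe^\ell,H\}-X .$$
This is always at most $e+H$. For a benign pull its conditional mean is at most $e$.

Sum over all base pulls and use $eT/H\le\delta/2$ to get the second claim. For the first, stop each $Z_C$ just before the first hostile base pull in $C$. □

An *error* is any of the following events:

- **(E1)** a test that begins with a hostile pull clears its arm;
- **(E2)** a trial flags its arm using only benign pulls;
- **(E3)** a cut is unfinished after $16L$ steps;
- **(E4)** step 3 fixes a set $U$ that is more than half honest.

**Lemma 3 (Errors are rare).** *Let $Q=4nTmL$. Every run has at most $Q$ tests, and $\Pr(\text{error})\le\delta/(QL)$.*

*Proof.* Each completed cut enlarges $F$, each addition in step 4 enlarges $P$, and each completed step 5 blocks the arm $i$. So there are at most $n$ cuts, $2n$ rounds of step 3, and $2nm$ iterations of step 4. There are at most $n$ screens and $T$ confirmations. The total number of tests, cuts and rounds of step 3 is thus at most
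$$T+n(m+1)+n(32L+1)+2n(3L+1)+2nm\le Q .$$

We show that each of these operations causes the first error with conditional probability at most $e^{-L}$. For E1 and E2 this is Lemma 1(b). A probe clears an honest arm with probability at least $3/4$, so E4 has probability at most $(5/8)^{3L}\le e^{-L}$.

For E3, consider a cut begun before any error. Then $v_0\in A$ and the switch has occurred, because $v_0$ was flagged in a trial. Call a node $[x,y]$ *good* if $v_x\in A$. The root is good. Let $d$ be the current depth, and $g$ the depth of the deepest good node on the path from the root to the current node. Put $\psi=2g-d$. It starts at zero and never exceeds $\lceil\log_2n\rceil\le L$.

A step that neither stops nor errs lowers $\psi$ by at most one. Call a step *favorable* if it stops, errs, or raises $\psi$. Each step is favorable with conditional probability at least $3/4$:

- At a good leaf, it stops or errs.
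- At a good internal node with $v_z\in A$, it errs or moves to the good child $[z,y]$.
- At a good internal node with $v_z\notin A$, with probability at least $3/4$ it errs or moves to the good child $[x,z]$.
- At any other node, with probability at least $3/4$ it moves to the parent. This keeps $g$ and lowers $d$.

Count steps after a stop or an error as favorable. To last $16L$ steps without either, the walk can make at most $8.5L$ favorable steps, while their conditional means sum to at least $12L$. The Azuma–Hoeffding inequality bounds this probability by $\exp(-2(3.5L)^2/(16L))\le e^{-L}$.

So $\Pr(\text{error})\le Qe^{-L}$. Put $w=nTm/\delta\ge112$. Then $L\le w$, and $Q^2Le^{-L}/\delta\le16w^2L^3w^{-6}\le1$. □

Call a screen *direct* if its component is a pure ring and its alarm is not false. Define
$$N=\sum_{R\in\mathcal R}|\partial R|+\#\{\text{false alarms}\}.$$

**Lemma 4 (Error-free runs).** *Until the first error, $P\subseteq A$, $F\cap A=\emptyset$, and an alarm on a hostile pull of a ring ends with that ring blocked. On a run with no error, each of the following occurs at most $N$ times: a cut; an execution of steps 3–5; an addition to $P$ in step 4; a screen that makes a hostile pull and is not direct.*

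*Proof.* Without E2, an arm enters $P$ only after a hostile pull. So $P\subseteq A$, and steps 3–5 take place after the switch. Without E1 and E3, SaA does not stop acting.

In a cut, the right endpoint of the current node has always been cleared, so it is honest. At termination the left endpoint has been flagged in a trial, so it lies in a ring $R\in\mathcal R$. The cut therefore adds a new arm of $\partial R$ to $F$. This bounds the number of cuts and shows that every ring stays inside one piece.

It follows that each $Y_j$ contains the whole ring of $i$. An alarm on a hostile pull thus blocks that ring, in step 1 or step 5. A direct screen always blocks it in step 1.

Charge each execution of steps 3–5 to the ring of $i$, which it blocks. This ring is in $\mathcal R$, and it is either impure or has had a false alarm. Each addition in step 4 is the first convicted arm of an impure ring in $\mathcal R$. Finally, a screen that makes a hostile pull and is not direct either follows a false alarm or is the only screen of a mixed component containing a ring of $\mathcal R$. □

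**Theorem 2(a).** *Base pulls.* Fix a ring $R$ and consider its hostile base pulls before the first error. Only an alarm on a pull of $R$ can reset $V_R$, and by Lemma 4 such an alarm ends this sequence of pulls.

After the first of them, and until such an alarm, $n^{-|\partial R|}e^{\Sigma}\le V_R<H$, where $\Sigma$ is the sum of their scores. Lemma 1(a) bounds their expected fraud by
$$\Pr(R\in\mathcal R)\,\frac\rho\kappa\big(\ln H+|\partial R|\ln n+\ell_+\big).\tag{2}$$
Their expected number is at most $1/\rho$ times (2). Base pulls after an error add at most $T\Pr(\text{error})\le\delta$.

*Audits.* Divide the tests that make a hostile pull into three classes. The class of a test is determined by the time of its first hostile pull, so Lemma 1 applies at that time.

1. The opening test of a direct screen of $R$ has expected fraud at most $(\rho/\kappa)(\ln|R|+\ell_+)$. There is at most one for each $R\in\mathcal R$.
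2. A probe that begins with a hostile pull has expected fraud at most $c$. On an error-free run, Lemma 4 bounds the number of these by $m|\mathcal R|$ in screens, $32LN$ in cuts, $6LN$ in step 3, and $3mN$ in step 4.
3. Any other test has expected fraud at most $cL$. On an error-free run there are at most $5N$ of these. At most $N$ open a screen. At most $3N$ are trials beginning with a hostile pull, because each such trial flags its arm and so ends a cut, starts step 3, or adds to $P$ in step 4. At most one test straddles the switch. It follows a false alarm, so in that case $N\ge1$.

Runs with an error add at most $Q\Pr(\text{error})\le\delta/L$ to the expected size of classes 2 and 3. Expected audit fraud is therefore at most
$$\mathbb E\sum_{R\in\mathcal R}\Big(\frac\rho\kappa\ln|R|+cm\Big)+c(L+m)\,\mathbb EN+c\delta .$$
Add (2) over all rings. Lemma 2 and $L+m\le c(\Lambda+1/\gamma)$ give the claim. □

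**Theorem 2(b).** SaA acts in a component only after an alarm there. Every alarm in an honest component is false, so Lemma 2 gives (S1). We prove (S2) by treating the two blocking steps in turn.

*Step 1.* A screen blocks an honest component $C$ with probability at most $1/|C|$. Honest components thus contribute at most $\delta/2$ blocked arms in expectation.

Now let $C$ be mixed, with $a\ge1$ adversarial arms and honest fraction $f$. Its only screen blocks it with probability at most $\frac{a+1}{|C|}(1-3f/4)^m$. The expected number of honest arms lost is at most
$$2af\,e^{-3mf/4}\le\frac{8a}{3em}\le\frac am .$$
These terms sum to at most $\gamma M/14$.

*Step 5.* Condition on the start of a refinement, with no error so far. Put
$$\epsilon_j=|Y_j\triangle(A\cap U)|/|U|.$$
An honest arm in $Y_j$ is cleared with probability at least $3/4$. Before an error, an adversarial arm outside $Y_j$ is not in $F$, and it is flagged with probability at least $3/4$. So iteration $j$ increases $q$ with conditional probability at least $3\epsilon_j/4$. Consequently
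$$W_j=2^{-q_j}\exp\Big(\tfrac38\sum_{t\le j}\epsilon_t\Big),$$
stopped at $\tau$ or at the iteration containing the first error, is a nonnegative supermartingale with $W_0=1$.

Let $\mathcal G$ be the event that the refinement ends without error. On $\mathcal G$, the identity $\tau=m(1+q_\tau)$ and the inequality $\ln w\le w/e$ give
$$\frac1\tau\sum_{j\le\tau}\epsilon_j=\frac{8(q_\tau\ln2+\ln W_\tau)}{3m(1+q_\tau)}\le\frac{8}{3m}\Big(\ln2+\frac{W_\tau}{e}\Big).$$
Since $I$ is uniform and $\frac83(\ln2+1/e)<3$,
$$\mathbb E\big[\,|Y_I\triangle(A\cap U)|\,\mathbf 1_{\mathcal G}\big]\le3|U|/m.\tag{3}$$

Consider all refinements in mixed components that begin before any error. Let $\Gamma$ be the sum of their sizes $|U|$. Let $D$ be the sum of $|Y_I\triangle(A\cap U)|$ over those that also end without error. By (3), $\mathbb ED\le3\,\mathbb E\Gamma/m$.

Pieces only split, so each piece is entirely blocked or entirely unblocked. Each $U$ contains the unblocked arm $i$, and hence the sets $Y_I$ are disjoint. Without E4, a completed refinement has
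$$|U|\le2|A\cap U|\le2|A\cap Y_I|+2|Y_I\triangle(A\cap U)| .$$
At most one of these refinements contains the first error. Therefore $\Gamma\le2M+2D+n\mathbf 1\{\text{error}\}$. Combining the two inequalities and using $m-6\ge8/\gamma$,
$$\mathbb ED\le\frac{6M+3n\Pr(\text{error})}{m-6}\le\frac34\gamma M+\frac38n\Pr(\text{error}).$$

Step 5 blocks at most $D+n\mathbf 1\{\text{error}\}$ honest arms in total, and $n\Pr(\text{error})\le\delta/3$ by Lemma 3. The two steps together block at most
$$\frac\delta2+\frac{\gamma M}{14}+\frac{3\gamma M}4+\frac{11\delta}{24}\le\delta+\gamma M$$
honest arms in expectation. □

**Theorem 2(c).** A screen either follows a false alarm or is the only screen of a component containing a ring of $\mathcal R$. By Lemma 4, an error-free run has at most
$$(m+1)(|\mathcal R|+N)+\#\{\text{alarms}\}+(38L+3m)N$$
tests. Lemma 2 and the count of hostile base pulls following (2) bound the expectation of this quantity by $cB$. Runs with an error add at most $\delta$. Each test has expected length at most $cL$. □

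**Corollary 1.** The upper bound is Theorem 2, since $\Lambda=O(\ln T)$. For the lower bound, apply Theorem 1 as follows.

- Part (a), with $s=1$ and $J=\lfloor T^{1/4}\rfloor$, gives $\Omega(k\ln T)$.
- If $\Phi\ge1$, part (b), with one ring, $\phi=\Phi$ and $d=\lfloor\frac14\log_2T\rfloor-1$, gives $\Omega(\Phi\ln T)$.
- If $\gamma\le1/16$, part (c) gives $\Omega(k/\gamma)$ with $\phi=0$, and $\Omega(\Phi/\gamma)$ with one ring and $\phi=\Phi$. For larger $\gamma$, the first two bounds dominate these terms.

The largest of the four bounds is at least a quarter of their sum. □

**Corollary 2.** The paths have the same components as $G$, so safety and the pure rings are unchanged. Their total ring boundary $\Phi'$ is the number of consecutive pairs with different labels. Thus $\Phi'\le2M$, and there are at most $\Phi'$ impure rings.

The tree paths between consecutive vertices of a depth-first preorder use each tree edge at most twice. So $\Phi'$ is at most twice the number of tree edges leaving $A$. By Kirchhoff's theorem, an edge belongs to a uniform spanning tree with probability equal to its effective resistance (Lyons & Peres, 2016, Chapter 4). Hence $\mathbb E\Phi'\le2\min\{\Psi,M\}$. Apply Theorem 2 conditionally on the trees, using $\ln(|R|T/\delta)\le\Lambda$.

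Wilson's algorithm, described in the same chapter, samples the trees in expected polynomial time. The scan keeps $O(n^2)$ statistics, and there are at most $Q$ tests, each of expected length at most $cL$. □
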